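\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[textwidth=460pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\val}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Ground states of scalar field equations]{Ground states of scalar field equations: single crossing, generic uniqueness under Nehari monotonicity, and its failure in the plane without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
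We study the ground states of $-\Delta u+\alpha u=f(u)$ in $\R^N$, where $N\geq2$, $\alpha>0$, and $f$ is odd, locally Lipschitz and $o(t)$ at the origin. By trade-off invariance they all have the same mass, unless $\alpha$ belongs to a countable set. We ask whether this leads to uniqueness up to translations and sign.
We first show, with no further assumption on $f$, that the profiles of two distinct ground states cross exactly once.
We deduce that, if $f(t)_+/t$ is non-decreasing for $t>0$, there is at most one ground state for all but countably many $\alpha$, and at most one energy minimizer for all but countably many masses. If in addition $f$ is of class $C^1$, ground states are non-degenerate for almost every $\alpha$.
Finally, we prove that generic uniqueness is false without the monotonicity: for $N=2$ we construct a Lipschitz nonlinearity with two ground states at \emph{every} frequency of an interval, and two energy minimizers at \emph{every} mass of an interval.
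\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The standing waves of frequency $\alpha>0$ of a nonlinear Schr\"odinger equation solve
\begin{equation}\label{eq:nls}
-\Delta u+\alpha u=f(u)\quad\text{in }\R^N,
\end{equation}
and they are the critical points of the action
\begin{equation*}
H_\alpha\coloneqq F+\alpha G,\qquad F(u)\coloneqq\int_{\R^N}\Big(\frac12|\nabla u|^2-\int_0^uf\Big)\dd x,\qquad G(u)\coloneqq\frac12\int_{\R^N}u^2\dd x.
\end{equation*}
We call $F$ the energy and $M\coloneqq2G$ the mass. In connection with \eqref{eq:nls} we always assume that
\begin{equation}\label{eq:standing}
N\geq2,\qquad f\colon\R\to\R\text{ is odd and locally Lipschitz},\qquad f(t)=o(t)\text{ as }t\to0.
\end{equation}
The frequency enters $H_\alpha$ as a regularization parameter. For functionals of this form, the Trade-off Invariance Principle of Fornasier, Klemenc and Scagliotti \cite{FKS} states that $G$ is constant on the set of minimizers, for all but countably many $\alpha$. It gives no information on the number of minimizers. In this paper we investigate whether, for the ground states of \eqref{eq:nls}, invariance of the trade-off can be promoted to uniqueness.

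Since the action is in general unbounded from below, minimality is understood under a constraint, as in \cite{CGM,BL}. Let $X\coloneqq H^1(\R^N)\cap L^\infty(\R^N)$, with real-valued functions.

\begin{defn}\label{def:gs}
A function $w\colon\R\to\R$ is \emph{admissible} if it is odd, locally Lipschitz, and negative on some interval $(0,t_0)$. We set
\begin{equation*}
W(t)\coloneqq\int_0^tw,\qquad T(u)\coloneqq\int_{\R^N}|\nabla u|^2,\qquad V(u)\coloneqq\int_{\R^N}W(u).
\end{equation*}
A function $u\in X\setminus\{0\}$ is \emph{optimal} if $T(u)\leq T(z)$ for every $z\in X\setminus\{0\}$ with $V(z)\geq V(u)$. A \emph{ground state} for $w$ is an optimal solution of $-\Delta u=w(u)$. The ground states of \eqref{eq:nls} are those for $w(t)=f(t)-\alpha t$.
\end{defn}

By \cite{BL} for $N\geq3$ and \cite{BGK} for $N=2$, equation \eqref{eq:nls} has a ground state if $W$ is positive somewhere and $|f(t)|\leq C(1+|t|^p)$ for some $p$ with $(N-2)p<N+2$. Whenever a ground state exists, the ground states are exactly the non-zero solutions in $X$ of least action. After a translation and a change of sign they are positive, radial and decreasing. Both facts follow from Lemma~\ref{lem:basic}. We therefore \emph{count ground states up to translations and sign}, we identify them with their profiles $u(r)$, and we call $u(0)$ the \emph{height}. Distinct ground states have distinct heights.

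Our first result needs no structural assumption on the nonlinearity.

\begin{theorem}[Single crossing]\label{thm:crossing}
Let $N\geq2$, let $w$ be admissible, and let $u_1,u_2$ be ground states with $u_1(0)>u_2(0)$. Then there exists $\bar r>0$ such that $u_1>u_2$ on $[0,\bar r)$ and $u_1<u_2$ on $(\bar r,+\infty)$. Moreover,
\begin{equation}\label{eq:core}
\int_{B_{\bar r}}W(u_1)>\int_{B_{\bar r}}W(u_2).
\end{equation}
\end{theorem}

Under a weak form of the Nehari condition, it follows that the trade-off determines the ground state.

\begin{theorem}[Generic uniqueness]\label{thm:generic}
Assume \eqref{eq:standing} and
\begin{equation}\label{eq:nehari}
t\mapsto f(t)_+/t\quad\text{is non-decreasing on }(0,+\infty).
\end{equation}
If $u_1,u_2$ are ground states of \eqref{eq:nls} with the same $\alpha>0$ and $u_1(0)>u_2(0)$, then $G(u_1)<G(u_2)$. For all but countably many $\alpha>0$, equation \eqref{eq:nls} has at most one ground state.
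\end{theorem}

No growth condition is required. The theorem covers, for instance, all positive combinations of superlinear powers, all $f$ satisfying \eqref{eq:standing} that are convex on $(0,+\infty)$, and the saturable nonlinearity $t^3/(1+t^2)$.

\begin{remark}
Exceptional frequencies do occur. Let $\alpha=1$, let $p>1$ be subcritical, and let $u_0$ be the unique positive radial solution for $f(t)=t^p$ \cite{Kwong}. Fix $A>u_0(0)$, and consider $f_\kappa(t)=t^p+\kappa(t-A)_+^p$ for $t,\kappa\geq0$. Let $K_-$ (resp.\ $K_+$) be the set of $\kappa$ for which some ground state has height at most $A$ (resp.\ at least $A$). These sets cover $[0,+\infty)$, and they are closed by the usual compactness of radial subcritical ground states. A ground state of height at most $A$ must be $u_0$. Comparing with a function $z$ such that $\sup z>A$ and $T(z)<T(u_0)$, we see that $u_0$ is not optimal for large $\kappa$. Hence both sets are non-empty, so they intersect, and for $\kappa\in K_-\cap K_+$ there are two ground states.
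\end{remark}

The classical uniqueness theorems for \eqref{eq:nls} \cite{PS,Kwong,McLeod,ST} concern all positive radial solutions. They are proved by ODE methods, under conditions such as the monotonicity of $tw'(t)/w(t)$. Their conclusion is false under \eqref{eq:nehari} alone, already for a sum of two powers \cite{DPG}. For the recent progress on sums of two powers we refer to \cite{SZ,R3}.

The invariance of the trade-off is also known in this setting. Hajaiej and Song \cite[Theorem~3.1]{HS} showed, in an abstract Nehari framework, that the ground states share their mass exactly when the least action is differentiable at $\alpha$. Closest in spirit to Theorem~\ref{thm:generic} is the work of Dovetta, Serra and Tilli \cite{DST}, who obtained uniqueness for all but countably many masses for pure powers on certain metric graphs. Lewin and Rota Nodari \cite{LRN} proved uniqueness for all but finitely many masses for a difference of two powers, where uniqueness at each fixed frequency is available. Theorem~\ref{thm:crossing} takes the place of that information. Its proof borrows from \cite{Lopes,Maris,BJM} the idea that a minimizer obtained by gluing must be smooth. There, a minimizer is glued to its own reflection. Here, two different minimizers are glued along each of their level sets, after dilations that make these sets coincide.

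Since both Theorem~\ref{thm:crossing} and the Principle hold for an arbitrary nonlinearity, one could expect \eqref{eq:nehari} to be a technical hypothesis. Indeed, no symmetry exchanges two different positive profiles, and a tie between their actions looks like an accident that a change of frequency should remove. Our last main result shows that this is not so.

\begin{theorem}[Persistent non-uniqueness]\label{thm:persistent}
Let $N=2$. There exist a globally Lipschitz function $f$ satisfying \eqref{eq:standing} and numbers $0<\alpha_1<\alpha_2$ such that, for every $\alpha\in[\alpha_1,\alpha_2]$, equation \eqref{eq:nls} has two ground states of different heights. They have the same mass $m(\alpha)$, and both minimize $F$ on $\{z\in X: M(z)=m(\alpha)\}$. The function $m$ is continuous and strictly increasing.
\end{theorem}

\begin{remark}
One of the two ground states is a low and wide droplet, held together by surface tension. The other is close to a Bessel function with a Bernoulli free boundary. In the plane their actions obey the same scaling law, and we turn this asymptotic coincidence into an exact one by constructing $f$ one level after another. The construction is specific to $N=2$, and it gives no more than Lipschitz regularity.
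\end{remark}

Theorems~\ref{thm:crossing}, \ref{thm:generic} and \ref{thm:persistent} are proved in Sections~\ref{sec:crossing}, \ref{sec:generic} and \ref{sec:persistent}, respectively. Section~\ref{sec:consequences} contains three consequences. For every admissible nonlinearity, generic uniqueness is restored by a regularizer that acts only on small amplitudes. Under \eqref{eq:nehari}, energy minimizers are unique for all but countably many masses, and, if $f\in C^1$, ground states are non-degenerate for almost every frequency.

\section{Derivation of Theorem~\ref{thm:crossing}}\label{sec:crossing}

In this section $w$ is admissible. Every solution $u\in X$ of $-\Delta u=w(u)$ is of class $C^2$ and satisfies the Nehari and Pohozaev identities (see \cite{BL})
\begin{equation}\label{eq:identities}
T(u)=\int_{\R^N}w(u)u,\qquad NV(u)=\frac{N-2}2T(u).
\end{equation}
Hence its action $T(u)/2-V(u)$ equals $T(u)/N$. If $u$ is radial, a differentiation in $r$ also gives
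\begin{equation}\label{eq:local_poh}
|\mathbb S^{N-1}|\,r^N\Big(\frac12u'(r)^2+W(u(r))\Big)=N\int_{B_r}W(u)-\frac{N-2}2\int_{B_r}|\nabla u|^2.
\end{equation}
We begin with some standard facts, whose short proofs we include.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Dilations of optimal functions are optimal. If $v$ is optimal and $z\in X\setminus\{0\}$ satisfies $T(z)\leq T(v)$ and $V(z)\geq V(v)$, then $z$ is optimal.
\item[(b)] An optimal function $v$ is of class $C^2$ and solves $-\Delta v=\lambda w(v)$ for some $\lambda\in\R$.
\item[(c)] If $u$ is a ground state, then $T(z)\geq T(u)$ for every $z\in X\setminus\{0\}$ with $NV(z)\geq\frac{N-2}2T(z)$. In particular, $T$ and $V$ are constant on the set of ground states.
\item[(d)] Up to a translation and a sign, a ground state is positive and radial, with $u'<0$ on $(0,+\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
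Part (a) follows from the definition. A non-zero function $v\in H^1$ satisfies $0<|v|<t_0$ on a set of positive measure, so $w(v)\not\equiv0$. The Lagrange multiplier rule and elliptic regularity then give (b).

If (c) failed, we could choose $\sigma>1$ with $\sigma^NT(z)=T(u)$. By \eqref{eq:identities}, the function $z(\cdot/\sigma)$ would have $V\geq V(u)$ and $T=\sigma^{-2}T(u)<T(u)$, contradicting optimality.

For (d), let $u^*$ be the Schwarz rearrangement of $|u|$. It is optimal by (a), and $T(u^*)=T(u)$. By (b), it solves a radial ODE. If $(u^*)'$ vanished at some $r>0$, then $(u^*)''$ would vanish there too, by monotonicity, and $u^*$ would be constant by uniqueness for the Cauchy problem. Hence $(u^*)'<0$ and $u^*>0$. When the critical set of $u^*$ is negligible, equality in the P\'olya--Szeg\H{o} inequality forces $|u|$ to be a translate of $u^*$ \cite{BZ}. Finally, $u$ is continuous and never vanishes, so it has a constant sign.
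\end{proof}

Let now $u_1,u_2$ be ground states with heights $a_1>a_2$. For $t\in(0,a_2)$ we define $r_i(t)$ by $u_i(r_i(t))=t$, and we set
\begin{equation*}
T_i(t)\coloneqq r_i(t)^{2-N}\int_{\{u_i>t\}}|\nabla u_i|^2,\qquad V_i(t)\coloneqq r_i(t)^{-N}\int_{\{u_i>t\}}W(u_i).
\end{equation*}
These are the contributions to $T$ and $V$ of the part of $u_i$ above the level $t$, once this part has been rescaled to the unit ball. The following lemma is the key step.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
For every $t\in(0,a_2)$ we have $T_1(t)>T_2(t)$ and $V_1(t)>V_2(t)$.
\end{lemma}
\begin{proof}
Assume that $T_i(t)\leq T_j(t)$ and $V_i(t)\geq V_j(t)$ for some $t$ and some $i\neq j$. We define
\begin{equation*}
z(x)\coloneqq\begin{cases}u_i(r_i(t)|x|)&\text{if }|x|\leq1,\\ u_j(r_j(t)|x|)&\text{if }|x|>1.\end{cases}
\end{equation*}
This function belongs to $X$. Comparing it with the optimal function $u_j(r_j(t)\,\cdot)$, we deduce from Lemma~\ref{lem:basic}(a) that $z$ is optimal. Hence $z\in C^2$ and $-\Delta z=\lambda w(z)$. Now $w(z)\neq0$ at the origin, because $u_i$ is not constant, and $w(z)\neq0$ for large $|x|$. Therefore $r_i(t)^2=\lambda=r_j(t)^2$. Since $z\in C^1$, the profiles $u_1$ and $u_2$ have the same value and the same derivative at this common radius. Thus $u_1\equiv u_2$, which is false.

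It follows that $(T_1-T_2)(V_1-V_2)>0$ on $(0,a_2)$. Both factors are continuous, so they have the same constant sign. As $t\nearrow a_2$ we have $T_2(t)\leq Cr_2(t)^2\to0$, while $T_1(t)$ has a positive limit. Hence the sign is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
Suppose that $u_1(r)=u_2(r)$ for some $r>0$. Lemma~\ref{lem:exchange}, applied at the level $u_1(r)$, gives
\begin{equation*}
\delta T\coloneqq\int_{B_r}\big(|\nabla u_1|^2-|\nabla u_2|^2\big)>0,\qquad\delta V\coloneqq\int_{B_r}\big(W(u_1)-W(u_2)\big)>0.
\end{equation*}
Let $z$ be equal to $u_2$ in $B_r$ and to $u_1$ elsewhere. Since $T(z)=T(u_1)-\delta T<T(u_1)$, Lemma~\ref{lem:basic}(c) yields $NV(z)<\frac{N-2}2T(z)$. By \eqref{eq:identities}, this means that $N\delta V>\frac{N-2}2\delta T$. Subtracting the identities \eqref{eq:local_poh} for $u_1$ and $u_2$, we obtain $u_1'(r)^2>u_2'(r)^2$. Thus $u_1-u_2$ has a negative derivative at each of its zeros. Consequently it has at most one zero, where it changes sign and \eqref{eq:core} holds.

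It remains to exclude that $u_1>u_2$ everywhere. We use a separation argument in the manner of \cite{PS}. The slopes $p_i(t)\coloneqq-u_i'(r_i(t))$ satisfy
\begin{equation*}
r_i'=-1/p_i,\qquad(p_i^2)'=2(N-1)p_i/r_i-2w.
\end{equation*}
The function $D\coloneqq p_1^2-p_2^2$ is positive near $a_2$. Let $(t_1,a_2)$ be the maximal interval on which it is positive. If $r_1>r_2$, then on this interval
\begin{equation*}
D'<\frac{2(N-1)(p_1-p_2)}{r_2}=\frac{2(N-1)D}{(p_1+p_2)r_2}<\frac{(N-1)D}{p_2r_2},
\end{equation*}
that is, $(r_2^{N-1}D)'<0$. Hence $r_2^{N-1}D\geq c>0$ as $t\searrow t_1$. If $t_1>0$, this contradicts $D(t_1)=0$. If $t_1=0$, it gives $r^{N-1}u_1'(r)^2\geq c$ for large $r$, which contradicts $T(u_1)<+\infty$.
\end{proof}

\section{Derivation of Theorem~\ref{thm:generic}}\label{sec:generic}

The argument applies to regularizers more general than the mass. Let $\gamma\colon\R\to\R$ be odd, locally Lipschitz, non-negative on $(0,+\infty)$, and positive for small $t>0$. We put
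\begin{equation*}
G_\gamma(u)\coloneqq\int_{\R^N}\int_0^{u(x)}\gamma(t)\dd t\dd x,
\end{equation*}
and we say that a function $w$ is \emph{$\gamma$-monotone} if
\begin{equation}\label{eq:monotone}
\gamma(t)w(s)\leq\gamma(s)w(t)\qquad\text{whenever }0<s<t\text{ and }w(s)>0.
\end{equation}
We need two elementary lemmas.

\begin{lemma}\label{lem:sign}
Let $w$ be admissible and $\gamma$-monotone. Let $\sigma$ be a positive measure on $(0,+\infty)$ that charges every interval $(0,t)$, with $w,\gamma\in L^1(\sigma)$. Then, for every $\bar t>0$,
\begin{equation*}
\int_{(0,\bar t)}w\dd\sigma=\int_{(\bar t,+\infty)}w\dd\sigma>0\qquad\Longrightarrow\qquad\int_{(\bar t,+\infty)}\gamma\dd\sigma<\int_{(0,\bar t)}\gamma\dd\sigma.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\ell>0$ be the common value on the left, and let $\Sigma\coloneqq\{s\in(0,\bar t):w(s)>0\}$. Integrating \eqref{eq:monotone} over $s\in\Sigma$ and $t>\bar t$, we get
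\begin{equation*}
\int_{(\bar t,+\infty)}\gamma\dd\sigma\int_\Sigma w\dd\sigma\leq\ell\int_\Sigma\gamma\dd\sigma.
\end{equation*}
We have $\int_\Sigma w\dd\sigma\geq\ell$. We also have $\int_\Sigma\gamma\dd\sigma<\int_{(0,\bar t)}\gamma\dd\sigma$, because $w<0<\gamma$ near the origin. The claim follows.
\end{proof}

For $N\geq3$, suitably dilated ground states minimize $H_\alpha$ on the set $\{T=1\}$, and the Principle of \cite{FKS} applies as it stands. To include $N=2$, we use a local version of it, which rests on the classical fact that any function has at most countably many corners. Given $\varphi\colon(0,+\infty)\to[-\infty,+\infty]$, we call $\ell\in\R$ an \emph{upper slope} at $\alpha$ if $\varphi(\alpha)$ is finite and $\varphi(\beta)\leq\varphi(\alpha)+\ell(\beta-\alpha)+o(|\beta-\alpha|)$ as $\beta\to\alpha$.

\begin{lemma}\label{lem:corners}
There are at most countably many points at which $\varphi$ has two distinct upper slopes.
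\end{lemma}
\begin{proof}
If a rational $\ell$ lies strictly between two upper slopes at $\alpha$, then $\alpha$ is a strict local maximum of $\beta\mapsto\varphi(\beta)-\ell\beta$. It is thus the unique maximum on some interval with rational endpoints, and it is determined by three rational numbers.
\end{proof}

Theorem~\ref{thm:generic} is the case $\gamma(t)=t$ of the next statement, since \eqref{eq:nehari} says that $f$ is $\gamma$-monotone for this $\gamma$.

\begin{proposition}\label{prop:general}
Let $f$ be $\gamma$-monotone, and assume that $w_\alpha\coloneqq f-\alpha\gamma$ is admissible for every $\alpha>0$. If $u_1,u_2$ are ground states for $w_\alpha$ with $u_1(0)>u_2(0)$, then $G_\gamma(u_1)<G_\gamma(u_2)$. For all but countably many $\alpha>0$ there is at most one ground state for $w_\alpha$.
\end{proposition}
\begin{proof}
If $w_\alpha(s)>0$ then $f(s)>0$, so $w_\alpha$ is $\gamma$-monotone as well. Let $\mu_i(t)\coloneqq|\{u_i>t\}|$ and $\bar t\coloneqq u_1(\bar r)$. By Theorem~\ref{thm:crossing}, $\mu_1<\mu_2$ on $(0,\bar t)$ and $\mu_1\geq\mu_2$ on $(\bar t,+\infty)$. Set $\mathrm d\sigma\coloneqq|\mu_1-\mu_2|\dd t$. The layer cake formula, the equality $V(u_1)=V(u_2)$ and \eqref{eq:core} give
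\begin{equation*}
\int_{(0,\bar t)}w_\alpha\dd\sigma=\int_{(\bar t,+\infty)}w_\alpha\dd\sigma=\int_{B_{\bar r}}\big(W(u_1)-W(u_2)\big)>0.
\end{equation*}
By Lemma~\ref{lem:sign},
\begin{equation*}
G_\gamma(u_1)-G_\gamma(u_2)=\int_{(\bar t,+\infty)}\gamma\dd\sigma-\int_{(0,\bar t)}\gamma\dd\sigma<0.
\end{equation*}

We now write $V_\beta$ for the functional $V$ associated with $w_\beta$, and we introduce the value function
\begin{equation*}
\val(\beta)\coloneqq\tfrac1N\inf\big\{T(z):z\in X\setminus\{0\},\ NV_\beta(z)\geq\tfrac{N-2}2T(z)\big\}.
\end{equation*}
Let $u$ be a ground state for $w_\alpha$, so that $\val(\alpha)=T(u)/N$ by Lemma~\ref{lem:basic}(c). The $C^1$ function $(\theta,\beta)\mapsto NV_\beta(\theta u)-\frac{N-2}2T(\theta u)$ vanishes at $(1,\alpha)$. By \eqref{eq:identities}, its partial derivatives there are $2T(u)$ and $-NG_\gamma(u)$. It therefore vanishes along a curve $\theta(\beta)$ with $\theta(\alpha)=1$ and $\theta'(\alpha)=NG_\gamma(u)/(2T(u))$. Hence
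\begin{equation*}
\val(\beta)\leq\theta(\beta)^2T(u)/N=\val(\alpha)+G_\gamma(u)(\beta-\alpha)+o(|\beta-\alpha|).
\end{equation*}
By the first part of the proof, two distinct ground states produce two distinct upper slopes of $\val$ at $\alpha$. We conclude by Lemma~\ref{lem:corners}.
\end{proof}

\section{Derivation of Theorem~\ref{thm:persistent}}\label{sec:persistent}

We shall produce two energy minimizers, and then use the following fact. It is due to Jeanjean and Lu \cite[Theorem~1.6]{JL}; we give a proof adapted to Definition~\ref{def:gs}.

\begin{lemma}\label{lem:JL}
Assume \eqref{eq:standing}, and let $u$ minimize $F$ on $\{z\in X:M(z)=m\}$, with $m>0$. Then $u$ solves \eqref{eq:nls} for some $\alpha>0$, and it is a ground state.
\end{lemma}
\begin{proof}
Let $\alpha$ be the Lagrange multiplier. Testing with $\sigma^{N/2}u(\sigma\,\cdot)$ as $\sigma\to0$ shows that $F(u)\leq0$. Since $F(u)+\alpha m/2=T(u)/N$ by the Pohozaev identity, we get $\alpha>0$. Suppose that $z\neq0$ satisfies $T(z)<T(u)$ and $V(z)\geq V(u)$, and choose $\sigma$ so that $z(\cdot/\sigma)$ has mass $m$. Then
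\begin{equation*}
H_\alpha(z(\cdot/\sigma))<\Big(\frac{\sigma^{N-2}}2-\frac{N-2}{2N}\sigma^N\Big)T(u)\leq\frac{T(u)}N=H_\alpha(u),
\end{equation*}
which contradicts the minimality of $u$.
\end{proof}

For the rest of this section $N=2$. Every solution then has $V=0$ and action $T/2$. For a positive decreasing solution tending to zero, we shall use the identity
\begin{equation}\label{eq:e}
e(r)\coloneqq\frac12u'(r)^2+W(u(r))=\int_r^{+\infty}\frac{u'(\varrho)^2}\varrho\dd\varrho>0.
\end{equation}

\subsection{The family of equations and the low solution}

Let $\omega_*\coloneqq3/16$ and $\tau_*\coloneqq\sqrt3/2$. We use the following results from \cite[Theorems~2 and~4, Section~3.2]{LRN}. For $\omega\in(0,\omega_*)$, the equation $-\Delta U=U^3-U^5-\omega U$ in $\R^2$ has a unique positive radial solution $U_\omega$ tending to zero. It depends smoothly on $\omega$, and there exists $k>0$ such that, as $\omega\nearrow\omega_*$,
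\begin{equation}\label{eq:LRN}
U_\omega(0)\to\tau_*,\qquad(\omega_*-\omega)^2M(U_\omega)\to2k,\qquad(\omega_*-\omega)^3\frac{\mathrm d}{\mathrm d\omega}M(U_\omega)\to4k.
\end{equation}
The derivative of the action of $U_\omega$ is $M(U_\omega)/2$, so this action is asymptotic to $k/(\omega_*-\omega)$.

Let $J_0,J_1$ be the Bessel functions, and let $j$ be the first positive zero of $J_0$. We set
\begin{equation*}
\lambda\coloneqq\frac k{\pi j^2},\qquad a_*\coloneqq\frac{\sqrt{2\lambda}}{J_1(j)},\qquad I\coloneqq[1/4,4].
\end{equation*}
For $\nu\in I$, the model for our second solution is
\begin{equation*}
\bar u_\nu(r)\coloneqq a_*\nu^{-1/2}J_0(\sqrt\nu\,r),\qquad0\leq r\leq j/\sqrt\nu,
\end{equation*}
extended by zero. Its slope at $r=j/\sqrt\nu$ is $-\sqrt{2\lambda}$, and our choice of $\lambda$ gives $T(\bar u_\nu)=2k/\nu$ and $M(\bar u_\nu)=2k/\nu^2$.

The distribution function of $\bar u_\nu$ satisfies $\mu_\nu(t)=\nu^{-1}\mu_1(\sqrt\nu\,t)$. Hence $\int_0^\infty t^{i-1}\mu_\nu(t)\dd t$ is a positive multiple of $\nu^{-1-i/2}$. Let $\zeta\in C_c^\infty((b,3a_*))$ take values in $[0,1]$ and be equal to $1$ on $[2b,2a_*]$, and put
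\begin{equation*}
\chi_i(t)\coloneqq t^{i-1}\zeta(t),\qquad\ell_i(\nu)\coloneqq\int_0^\infty\chi_i(t)\mu_\nu(t)\dd t,\qquad i=1,2,3.
\end{equation*}
The functions $\ell_i$ differ from three distinct powers of $\nu$ by $O(b)$ in $C^2(I)$. We fix $b>0$ so small that their Wronskian does not vanish at $\nu=1$.

The primitive of $\tau^3-\tau^5-\omega_*\tau$ is $-\tau^2(\tau^2-\tau_*^2)^2/6$. We can therefore fix $\tau_2>\tau_1>\tau_*$ and a smooth odd function $q$, with $Q(\tau)\coloneqq\int_0^\tau q$, such that
\begin{equation*}
q(\tau)=\tau^3-\tau^5-\omega_*\tau\ \text{ on }[0,\tau_1],\qquad q\leq0\ \text{ on }[\tau_1,\tau_2],\qquad Q=-\lambda\ \text{ on }[\tau_2,+\infty).
\end{equation*}
Note that $Q\leq0$. For small $\delta,\eta>0$ we consider the admissible nonlinearities
\begin{equation}\label{eq:family}
w_{\nu,h}(t)\coloneqq\eta^{-1}q(t/\eta)+\nu t+h(t),\qquad\nu\in I,\quad h\in\mathcal B_\delta.
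\end{equation}
Here $\mathcal B_\delta$ consists of the odd extensions of the functions $h\in C_c^\infty((b,3a_*))$ with $\|h'\|_{L^3}\leq\delta$. The equation $-\Delta u=w_{\nu,h}(u)$ is \eqref{eq:nls} with
\begin{equation}\label{eq:f}
f(t)=\eta^{-1}q(t/\eta)+\omega_*\eta^{-2}t+h(t),\qquad\alpha=\omega_*\eta^{-2}-\nu.
\end{equation}
This $f$ satisfies \eqref{eq:standing}, and a ground state exists for every $\nu\in I$ by \cite{BGK}. We always take $\eta\tau_2<b$. Unless otherwise indicated, constants do not depend on $\delta,\eta,\nu,h$.

By \eqref{eq:LRN}, for small $\eta$ the \emph{low solution}
\begin{equation*}
u_{2,\nu}(x)\coloneqq\eta\,U_{\omega_*-\nu\eta^2}(x/\eta)
\end{equation*}
has height less than $\eta\tau_1$, and thus it solves $-\Delta u=w_{\nu,h}(u)$ for every $h$. Its action $d_2(\nu)$ is smooth, it satisfies $d_2'=-M(u_{2,\nu})/2$, and
\begin{equation}\label{eq:d2}
d_2\to k/\nu\quad\text{in }C^2(I)\quad\text{as }\eta\to0.
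\end{equation}

\subsection{The high solution}

We first show that the levels below $\eta\tau_2$ act on a solution as a Bernoulli boundary condition. Limits of this type are familiar from \cite{BCN}. We need estimates that include one derivative, and we must deal with the interior zero of $Q$.

\begin{lemma}\label{lem:outer}
There exists $\delta_0>0$ with the following property. For small $\eta$ and every $(\rho,\nu)\in[j/3,3j]\times I$, there is exactly one radial solution of $-\Delta u=w_{\nu,0}(u)$ on $\{r\geq\rho\}$ such that
\begin{equation*}
u(\rho)=\eta\tau_2,\qquad u'<0,\qquad u(+\infty)=0,\qquad\int_{\{r>\rho\}}|\nabla u|^2\leq\delta_0.
\end{equation*}
It depends smoothly on $(\rho,\nu)$, and it decays exponentially together with its derivatives in $r,\rho,\nu$. Its Dirichlet integral is $O(\eta)$. In the $C^1$ norm with respect to $(\rho,\nu)$, its mass is $O(\eta)$ and $P_\eta(\rho,\nu)\coloneqq-u'(\rho)=\sqrt{2\lambda}+O(\eta)$.
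\end{lemma}
\begin{proof}
Fix $\tau_0>0$ such that $q'\leq-\omega_*/2$ on $[-2\tau_0,2\tau_0]$. We parametrize the solutions by the radius $s$ at which $u=\eta\tau_0$.

\emph{The tail.} For $r\geq s$ we write $u(r)=\eta U(y)$, with $y=(r-s)/\eta$. Setting $\kappa=\eta/s$ and $\theta=\nu\eta^2$, the equation becomes
\begin{equation*}
U''+\frac\kappa{1+|\kappa|y}U'+q(U)+\theta U=0\quad\text{on }(0,+\infty),\qquad U(0)=\tau_0.
\end{equation*}
For $\kappa=\theta=0$ it has an exponentially decaying solution $U_0$, given by $U_0'=-\sqrt{-2Q(U_0)}$. We regard the left-hand side as a map from $H^2(0,+\infty)$ to $L^2(0,+\infty)$, both with the same small exponential weight. It is $C^1$ in $(U,\kappa,\theta)$, and smooth for $\kappa>0$. Its linearization at $U_0$, with a Dirichlet condition at $y=0$, is invertible because $q'(U_0)\leq-\omega_*/2$. The implicit function theorem gives a solution for all small $\kappa,\theta$. By the maximum principle it is positive and decreasing, and it is the only solution with values in $[0,\tau_0]$ that tends to zero.

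The quantity $e(s)=\frac12U'(0)^2+Q(\tau_0)+\frac12\theta\tau_0^2$ is a $C^1$ function of $(\kappa,\theta)$, and \eqref{eq:e} gives
\begin{equation}\label{eq:es}
c\,\eta/s\leq e(s)\leq C\eta/s.
\end{equation}
Hence, for $(s,\nu)\in[j/4,4j]\times I$, the function $e(s)/\eta$ is bounded in $C^1$ and bounded away from zero. The Dirichlet integral of the tail is $O(\eta)$, and its mass $2\pi\eta^3s\int_0^\infty(1+\kappa y)U^2\dd y$ is $O(\eta^3)$ in $C^1$.

\emph{The layer.} We continue the solution inwards, using $\tau=u/\eta\in[\tau_0,\tau_2]$ as the independent variable. With $E=e/\eta$ and $p=-u'$, we have
\begin{equation}\label{eq:layer}
\frac{\mathrm dE}{\mathrm d\tau}=\frac pr,\qquad\frac{\mathrm dr}{\mathrm d\tau}=-\frac\eta p,\qquad p=\big(2\eta E-2Q(\tau)-\nu\eta^2\tau^2\big)^{1/2}.
\end{equation}
Since $E$ increases and $Q\leq0$, we have $c\sqrt\eta\leq p\leq C(1+\sqrt{\eta E})$. Thus the solution exists up to $\tau_2$, with $E$ bounded and $r=s+O(\sqrt\eta)$. Moreover, $|\partial_Ep|+|\partial_\nu p|\leq C\eta/p$. As functions of $(E,r,\nu)$, the first right-hand side in \eqref{eq:layer} is therefore bounded in $C^1$, and the second is $O(\sqrt\eta)$ in $C^1$. By Gronwall's lemma, $E=O(1)$ and $r=s+O(\sqrt\eta)$ in $C^1$ with respect to $(s,\nu)$.

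We may then replace the parameter $s$ by $\rho=r(\tau_2)$. The estimate for $P_\eta$ follows from $Q(\tau_2)=-\lambda$. The layer contributes $2\pi\eta\int pr\dd\tau$ to the Dirichlet integral and $2\pi\eta^2\int\tau^2r(\eta/p)\dd\tau$ to the mass, which gives the remaining estimates.

\emph{Uniqueness.} Let $u$ be any solution as in the statement, and let $s>\rho$ be the radius where $u=\eta\tau_0$. Its tail is the one constructed above, with $\kappa=\eta/s$. The Dirichlet integral of this tail is at least $c\eta s$, so $s\leq C\delta_0/\eta$. By \eqref{eq:es}, $e(s)\geq c\eta^2/\delta_0\geq4\tau_2^2\eta^2$, provided that $\delta_0$ is small. On $[\tau_0,\tau_2]$ we then have
\begin{equation*}
p^2\geq-2Q(\tau)+4\tau_2^2\eta^2\geq c\big((\tau-\tau_*)^2+\eta^2\big).
\end{equation*}
Therefore $s-\rho\leq C\eta|\log\eta|$. In particular $s\in[j/4,4j]$, and $u$ belongs to our family.
\end{proof}

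\begin{lemma}\label{lem:high}
Let $\delta$ be small, and then let $\eta$ be small. For every $h\in\mathcal B_\delta$ there is a smooth family $(u_{1,\nu})_{\nu\in I}\subset X$ of positive decreasing solutions of $-\Delta u=w_{\nu,h}(u)$, whose heights $a(\nu)$ and actions $d_1(\nu)$ have the following properties.
\begin{enumerate}
\item[(a)] $d_1'=-M(u_{1,\nu})/2$, and $\|a-a_*\nu^{-1/2}\|_{C^1(I)}+\|d_1-k/\nu\|_{C^2(I)}\leq C(\delta+\eta)$.
\item[(b)] Every ground state for $w_{\nu,h}$ is $u_{1,\nu}$ or $u_{2,\nu}$. Hence $T(z)\geq2\min\{d_1(\nu),d_2(\nu)\}$ for every $z\in X\setminus\{0\}$ with $V(z)\geq0$.
\item[(c)] $d_1'''(\nu)=A(\nu)\,h'(a(\nu))+R(\nu)$, where $c\leq A\leq C$ and $|R|\leq C_\eta$, with $C_\eta$ independent of $h$ and $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_{\min}\coloneqq\min\{b,a_*/4,(|Q(\tau_1)|/2)^{1/2}\}$. For $a\geq a_{\min}$ we consider the inner problem
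\begin{equation}\label{eq:inner}
u''+u'/r+\nu u+h(u)=0,\qquad u(0)=a,\quad u'(0)=0.
\end{equation}
Since $\|h\|_\infty\leq C\delta$, the difference $y\coloneqq u-aJ_0(\sqrt\nu\,r)$ satisfies $|y|+|y'|/r\leq C\delta$ on $(0,3j]$. Hence $u$ first reaches the level $\eta\tau_2$ at a radius $\rho=j/\sqrt\nu+O(\delta+\eta)$, and $u'\leq-cr$ on $[0,\rho]$.

Let now $a\in[a_*/4,3a_*]$. The change of variable $t=u(r)$ and H\"older's inequality give
\begin{equation}\label{eq:hprime}
\int_0^\rho|h'(u)|^3r\dd r\leq C\delta^3,\qquad\int_0^\rho|h'(u)|\dd r\leq C\delta.
\end{equation}
The derivatives $\partial_au$ and $\partial_\nu u$ solve linear radial equations with potential $\nu+h'(u)$. By \eqref{eq:hprime} and Gronwall's lemma, they differ by $O(\delta)$ in $C^1([0,\rho])$ from the corresponding derivatives of $aJ_0(\sqrt\nu\,r)$.

(a) By these estimates and Lemma~\ref{lem:outer}, the mismatch of the slopes satisfies
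\begin{equation*}
\Theta(a,\nu)\coloneqq-u'(\rho)-P_\eta(\rho,\nu)=a\sqrt\nu\,J_1(j)-\sqrt{2\lambda}+O(\delta+\eta)
\end{equation*}
in $C^1([a_*/4,3a_*]\times I)$. For each $\nu$ it has a unique zero $a(\nu)$, which is smooth in $\nu$ and satisfies the stated bound. Joining the inner and the outer solution, we obtain $u_{1,\nu}$. Since $u_{1,\nu}$ is a critical point of the action, $d_1'=-M(u_{1,\nu})/2$. Finally, $T(u_{1,\nu})=T(\bar u_\nu)+O(\delta+\eta)$ uniformly, and $M(u_{1,\nu})=M(\bar u_\nu)+O(\delta+\eta)$ in $C^1(I)$.

(b) Let $u$ be a ground state of height $a$. If $a\leq\eta\tau_1$, then $u=u_{2,\nu}$ by the uniqueness of $U_\omega$. Otherwise $a\geq a_{\min}$, because $W(a)>0$ by \eqref{eq:e}, while $W(t)\leq Q(\tau_1)+2t^2$ on $[\eta\tau_1,b]$. Thus $u$ solves \eqref{eq:inner} up to the radius $\rho$. For $r\geq\rho$ we have $u'^2\leq2e(\rho)+2\max|Q|$, and \eqref{eq:e} gives
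\begin{equation*}
e(\rho)\leq\frac{\eta\tau_2}\rho\big(2e(\rho)+2\max|Q|\big)^{1/2}.
\end{equation*}
Hence $e(\rho)=O(\eta)$, that is, $-u'(\rho)=\sqrt{2\lambda}+O(\eta)$. It follows that
\begin{equation*}
a=a_*\nu^{-1/2}+O(\delta+\eta),\qquad\int_{B_\rho}|\nabla u|^2=2k/\nu+O(\delta+\eta).
\end{equation*}
On the other hand, $T(u)\leq T(u_{2,\nu})=2d_2(\nu)$. By \eqref{eq:d2}, the Dirichlet integral of $u$ outside $B_\rho$ is then at most $\delta_0$. Lemma~\ref{lem:outer} yields $\Theta(a,\nu)=0$, so $u=u_{1,\nu}$. The second assertion follows because a ground state exists.

(c) We write $u=u_{1,\nu}$, $v=\frac{\mathrm d}{\mathrm d\nu}u_{1,\nu}$, $w=w_{\nu,h}$ and $L=-\Delta-w'(u)$. Then $Lv=u$ and $L\partial_\nu v=2v+w''(u)v^2$. Differentiating $d_1''=-\int uv$, we find
\begin{equation*}
d_1'''=-3\int_{\R^2}v^2-\int_{\R^2}w''(u)v^3.
\end{equation*}
The function $v$ is bounded in $C^1([0,\rho])$, and $\mathrm d\rho/\mathrm d\nu$ is bounded. The outer family does not depend on $h$. Hence $\int v^2$ and the integral of $w''(u)v^3$ outside $B_\rho$ are bounded by $C_\eta$. In $B_\rho$ we have $w''(u)=h''(u)$. Since $u''(0)=-w(a)/2$ and $v(0)=a'(\nu)$, an integration by parts gives
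\begin{equation*}
\int_{B_\rho}h''(u)v^3=2\pi\int_0^\rho\big(h'(u)\big)'\,\frac{rv^3}{u'}\dd r=\frac{4\pi a'(\nu)^3}{w(a)}h'(a)-2\pi\int_0^\rho h'(u)\Big(\frac{rv^3}{u'}\Big)'\dd r.
\end{equation*}
The function $u'/r=-\int_0^1\sigma\,w(u(\sigma r))\dd\sigma$ is bounded away from zero. As $|u'|\leq Cr$, its derivative is bounded by $C\int_0^r|w'(u)|\leq C$. By \eqref{eq:hprime}, the last integral above is bounded. This proves (c) with $A=-4\pi a'(\nu)^3/w(a(\nu))$, which lies between two positive constants by (a).
\end{proof}

\subsection{Matching the two actions}

We fix a small $\delta$. We first make the two actions agree to second order at a single point.

\begin{lemma}\label{lem:tangency}
For every sufficiently small $\eta$ there exists $h_0\in\mathcal B_{\delta/2}$ for which $d_1-d_2$ vanishes at $\nu=1$, together with its first two derivatives.
\end{lemma}
\begin{proof}
We take $h=\sum_i\xi_i\chi_i$, with $\xi$ in a small closed ball of $\R^3$ centred at the origin. The construction in Lemma~\ref{lem:high}(a) also makes sense for $\eta=0$, with $P_0=\sqrt{2\lambda}$. It gives a solution $u$ of \eqref{eq:inner} with $u(\rho)=0$ and $u'(\rho)=-\sqrt{2\lambda}$, depending smoothly on $(\nu,\xi)$. Let $d^0(\nu,\xi)\coloneqq\frac12\int_{B_\rho}|\nabla u|^2$. By \eqref{eq:local_poh},
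\begin{equation*}
d^0(\nu,\xi)=\int_{B_\rho}\Big(\frac12|\nabla u|^2-\frac\nu2u^2-\int_0^uh+\lambda\Big)\dd x.
\end{equation*}
When we differentiate this expression, the terms coming from the variations of $u$ and $\rho$ cancel, by the equation and the two boundary conditions. Therefore
\begin{equation*}
\partial_\nu d^0=-\frac12\int_{B_\rho}u^2,\qquad\partial_{\xi_i}d^0(\nu,0)=-\ell_i(\nu),\qquad d^0(\nu,0)=k/\nu.
\end{equation*}
Let $Z_0(\xi)\in\R^3$ collect the derivatives of order $0,1,2$ of $d^0(\cdot,\xi)-k/\nu$ at $\nu=1$. Then $Z_0(0)=0$, and $DZ_0(0)$ is invertible by the choice of $b$. After shrinking the ball, $Z_0$ has Brouwer degree $\pm1$ on it with respect to $0$.

Let $Z_\eta$ be the corresponding continuous map for $d_1-d_2$. As $\eta\to0$, Lemma~\ref{lem:outer} shows that $\Theta$ converges in $C^1$ to its counterpart for $\eta=0$, uniformly in $\xi$. The heights and the masses then converge in $C^1(I)$, and the Dirichlet integrals converge uniformly. Thus $d_1\to d^0$ in $C^2(I)$, uniformly in $\xi$. Together with \eqref{eq:d2}, this gives $Z_\eta\to Z_0$ uniformly, and so $Z_\eta$ has a zero.
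\end{proof}

From now on $\eta$ is also fixed, and constants may depend on it. We use the slope of $h$ at the top of the high solution as a control, in order to keep the two actions together.

\begin{lemma}\label{lem:steering}
There exist an interval $I'=[\nu_0,1]$ with $9/10\leq\nu_0<1$, and a sequence $(h_n)\subset\mathcal B_\delta$ with $\sup_n\|h_n'\|_\infty<+\infty$, whose actions $d_{1,n}$ satisfy $d_{1,n}\to d_2$ in $C^2(I')$.
\end{lemma}
\begin{proof}
Let $a_0$ be the height $a(1)$ corresponding to $h_0$. We consider $h=h_0+\psi$, where
\begin{equation}\label{eq:psi}
\psi\in C_c^\infty((a_0,a_0+3\e)),\qquad|\psi'|\leq K.
\end{equation}
We shall choose $K$ first. Then we take $\e$ so small that $K(3\e)^{1/3}\leq\delta/2$ and $a_0+3\e<3a_*/2$, which ensures that $h\in\mathcal B_\delta$.

By Lemma~\ref{lem:high}(a), the function $a(\nu)$ has an inverse $\nu(a)$ with $-C\leq\nu'\leq-c$. We define
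\begin{equation*}
D(a)\coloneqq(d_1''-d_2'')(\nu(a)),\qquad a\in[a_0,a_0+\e].
\end{equation*}
A decreasing solution of height at most $a$ does not see the nonlinearity above $a$. Hence $\Theta(a,\cdot)$, $\nu(a)$ and $D(a)$ \emph{depend only on the restriction of $h$ to $[0,a]$}; for $D$, this is seen by computing $d_1''$ from the side of smaller heights. In particular, the conclusion of Lemma~\ref{lem:tangency} persists for every $\psi$, and $D(a_0)=0$. By Lemma~\ref{lem:high}(c),
\begin{equation*}
D'(a)=\nu'(a)\big(A\,\psi'(a)+\widetilde R\big),\qquad|\widetilde R|\leq C,
\end{equation*}
where $C$ does not depend on $K,\e,\psi$. We fix $K$ so large that $D'<0$ wherever $\psi'=K$, and $D'>0$ wherever $\psi'=-K$. In all cases $|D'|\leq C_K$.

Given a large $n$, we divide $[a_0,a_0+\e]$ into $n$ equal intervals, and we define $\psi$ on them from left to right, starting from $\psi(a_0)=0$. On each interval we set $\psi'=\pm K\phi$, with the sign of $D$ at its left endpoint, which is already determined (either sign if $D=0$). Here $\phi$ is smooth, compactly supported in the open interval, with values in $[0,1]$, and equal to $1$ outside a set of measure $n^{-2}$. Since $|\psi|\leq K\e$, at every stage $\psi$ has an extension satisfying \eqref{eq:psi}.

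Let $D_i$ be the value of $D$ at the $i$-th node. If $D$ vanishes somewhere in the following closed interval, then $|D_{i+1}|\leq C_K\e/n$. Otherwise $|D|$ decreases wherever $\phi=1$, and $|D_{i+1}|\leq|D_i|+C_Kn^{-2}$. By induction, $|D|\leq C/n$ on $[a_0,a_0+\e]$. The image of this interval under $\nu(\cdot)$ contains $[1-c\e,1]$. Integrating twice from $\nu=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persistent}]
Along a subsequence, $h_n$ converges uniformly to a Lipschitz function $h$. We define $f$ by \eqref{eq:f}. It is globally Lipschitz and satisfies \eqref{eq:standing}. We let $\alpha=\omega_*\eta^{-2}-\nu$, with $\nu\in I'$.

By \eqref{eq:d2} and Lemma~\ref{lem:high}(a), we may assume that $\delta$ and $\eta$ were chosen so that $d_{1,n}$ and $d_2$ are as close to $k/\nu$ in $C^2(I)$ as needed below. In particular, they are strictly convex. Hence $m\coloneqq M(u_{2,\nu})=-2d_2'(\nu)$ is continuous and strictly increasing in $\alpha$.

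Fix $\nu\in I'$. We write $V_{\nu,h}$ for the functional $V$ associated with \eqref{eq:family}, and we set $\mathcal E_h\coloneqq T/2-V_{0,h}$. This functional differs from $F$ by a constant multiple of the mass. Since $m$ is close to $2k/\nu^2$, we have
\begin{equation*}
\mathcal E_h(u_{2,\nu})=d_2(\nu)+\nu m/2\eqqcolon\mathcal E_*<3k<2m.
\end{equation*}
The high solutions for $h_n$ have inner parts bounded in $C^2$, and outer parts in the compact family of Lemma~\ref{lem:outer}. A subsequence converges, in $H^1$ and uniformly, to a positive solution $u_1$ of $-\Delta u=w_{\nu,h}(u)$. Its height is at least $a_*/4$, so it exceeds that of $u_{2,\nu}$. By Lemma~\ref{lem:steering}, $M(u_1)=m$ and $\mathcal E_h(u_1)=\mathcal E_*$.

It remains to show that $\mathcal E_h(z)\geq\mathcal E_*$ for every $z\in X$ of mass $m$. Let $\nu_n\in\R$ be defined by $V_{\nu_n,h_n}(z)=0$, so that
\begin{equation*}
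\mathcal E_{h_n}(z)=T(z)/2+\nu_nm/2.
\end{equation*}
Since $Q\leq0$ and $|\int_0^th_n|\leq C_0\delta t^2$, with $C_0$ independent of $\delta$ and $\eta$, we have $\nu_n\geq-2C_0\delta$. There are three cases.
\begin{itemize}
\item If $\nu_n\geq4$, then $\mathcal E_{h_n}(z)\geq2m>\mathcal E_*$.
\item If $\nu_n\leq1/4$, then $V_{1/4,h_n}(z)\geq0$, and Lemma~\ref{lem:high}(b) gives
\begin{equation*}
\mathcal E_{h_n}(z)\geq\min\{d_{1,n}(1/4),d_2(1/4)\}-C_0\delta m>3k>\mathcal E_*.
\end{equation*}
\item If $\nu_n\in I$, Lemma~\ref{lem:high}(b) gives $\mathcal E_{h_n}(z)\geq\min\{d_{1,n}(\nu_n),d_2(\nu_n)\}+\nu_nm/2$. Both $d_{1,n}$ and $d_2$ lie above their tangent lines at $\nu$, and by Lemma~\ref{lem:steering} the first line converges to the second, whose slope is $-m/2$. Hence $\mathcal E_{h_n}(z)\geq\mathcal E_*-o(1)$.
\end{itemize}
Letting $n\to\infty$, we obtain $\mathcal E_h(z)\geq\mathcal E_*$. Thus $u_1$ and $u_{2,\nu}$ both minimize $F$ at mass $m$. They solve \eqref{eq:nls} with the same $\alpha$, and they are ground states by Lemma~\ref{lem:JL}.
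\end{proof}

\section{Consequences and applications}\label{sec:consequences}

We return to an arbitrary dimension $N\geq2$.

\subsection{A regularizer for arbitrary nonlinearities}

Theorem~\ref{thm:persistent} shows that the mass may fail to separate ground states. A regularizer that acts only on small amplitudes always does.

\begin{corollary}
Let $b>0$, and let $\gamma$ be odd, Lipschitz, positive on $(0,b)$ and zero on $[b,+\infty)$. Let $w$ be any admissible function with $w\leq0$ on $(0,b]$. Then, for all but countably many $\alpha>0$, there is at most one ground state for $w-\alpha\gamma$.
\end{corollary}
\begin{proof}
If $w(s)>0$, then $s>b$, and both sides of \eqref{eq:monotone} vanish. We can thus apply Proposition~\ref{prop:general} with $f=w$.
\end{proof}

\subsection{Energy minimizers with prescribed mass}

The next result is the positive counterpart of the assertion on energy minimizers in Theorem~\ref{thm:persistent}.

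\begin{corollary}
Assume \eqref{eq:standing} and \eqref{eq:nehari}. Then, for all but countably many $m>0$, the energy $F$ has at most one minimizer on $\{z\in X:M(z)=m\}$, up to translations and sign.
\end{corollary}
\begin{proof}
Let $\varphi(m)$ be the infimum, and let $u$ be a minimizer with multiplier $\alpha$. By \eqref{eq:identities},
\begin{equation*}
\varphi(m')\leq F\big(\sqrt{m'/m}\,u\big)=\varphi(m)-\frac\alpha2(m'-m)+o(|m'-m|).
\end{equation*}
By Lemma~\ref{lem:corners}, for all but countably many $m$ the minimizers share their multiplier. By Lemma~\ref{lem:JL} they are then ground states of the same equation. As they have the same mass, they coincide by the first assertion of Theorem~\ref{thm:generic}.
\end{proof}

\subsection{Non-degeneracy}

Perturbative constructions around a ground state usually require non-degeneracy, a property that is expected to be generic (see the appendix of \cite{BGW}). For ground states in the sense of Definition~\ref{def:gs}, and under \eqref{eq:nehari}, it suffices to vary the frequency.

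\begin{proposition}
Assume \eqref{eq:standing}, \eqref{eq:nehari} and $f\in C^1(\R)$. Then, for almost every $\alpha>0$, every ground state $u$ of \eqref{eq:nls} satisfies
\begin{equation*}
\ker\big(-\Delta+\alpha-f'(u)\big)=\operatorname{span}\{\partial_1u,\dots,\partial_Nu\}\quad\text{in }L^2(\R^N).
\end{equation*}
\end{proposition}
\begin{proof}
Let $w(t)=f(t)-\alpha t$ and $L=-\Delta-w'(u)$. The functions $u$ and $u'$ decay exponentially, and the essential spectrum of $L$ is $[\alpha,+\infty)$. Since $u'<0$, the usual decomposition into spherical harmonics \cite{Weinstein} shows that the non-radial part of the kernel is spanned by the $\partial_iu$. As these functions change sign, the lowest eigenvalue of $L$ is negative. By optimality, $L$ is non-negative on the orthogonal complement of $w(u)$. Hence $L$ has exactly one negative eigenvalue, and its eigenfunction is radial.

Suppose that $\phi\neq0$ is a radial element of the kernel; it is unique up to a factor. By Sturm's theorem it has exactly one zero $\bar r$, and we may take $\phi>0$ in $B_{\bar r}$. From $L(ru')=2w(u)$ and Green's formula we get
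\begin{equation*}
\int_{\R^N}w(u)\phi=0,\qquad2\int_{B_{\bar r}}w(u)\phi=|\partial B_{\bar r}|\,\bar r\,u'(\bar r)\phi'(\bar r)>0.
\end{equation*}
We apply Lemma~\ref{lem:sign} with $\gamma(t)=t$, with $\bar t=u(\bar r)$, and with $\sigma$ the image of $|\phi|\dd x$ under $u$. It yields $\int u\phi\neq0$.

Consider now the $C^1$ map $(\alpha,z)\mapsto-\Delta z+\alpha z-f(z)$, defined for $\alpha>0$ and radial $z\in H^2\cap W^{2,N}$, with values in the radial functions of $L^2\cap L^N$. At a ground state, its derivative in $z$ is $L$, which is Fredholm of index zero, and its derivative in $\alpha$ is $u$. Either $L$ is invertible, or its range is $\phi^\perp$ and does not contain $u$. In both cases the map is a submersion at $(\alpha,u)$. All the pairs $(\alpha,u)$ therefore lie on a second countable $C^1$ manifold of dimension one. Those with a non-trivial radial kernel are critical points of the projection onto $\alpha$. By Sard's theorem in dimension one, their frequencies form a null set.
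\end{proof}

\end{document}
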